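# Three Rounds Are Necessary and Sufficient for Distribution Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution clustering, $k$ unknown distributions on $[n]$ form at most $d$ clusters, each of size at least $r$. Distributions in the same cluster are equal, those in different clusters are $\varepsilon$-far, and the partition must be recovered from samples. For two clusters, it is known that two rounds of sampling match full adaptivity, and that one round loses a factor of $\widetilde\Theta(k^{1/4})$ in the worst case.

We ask how many rounds are needed as the number of clusters grows, and determine the sample complexity for every number of rounds and every $3\le d\le n$, up to logarithmic factors. A third cluster raises the worst-case loss of one round to $\widetilde\Theta(k^{1/3})$ and makes two rounds lose $\widetilde\Theta(k^{1/12})$. Further clusters never require a fourth round: a polynomial-time three-round algorithm matches the fully adaptive lower bound.

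## 1 Introduction

Distribution clustering [KPS26a] asks us to sort $k$ data sources into groups with identical distributions, using few samples in total. Efficient algorithms sample a few *exemplars* heavily and every other source lightly. Finding the exemplars itself takes samples, so these algorithms work in rounds, choosing each round's allocation from the earlier observations.

For two clusters, the value of a round is understood. Two rounds match full adaptivity [KPS26a], and Kumar, Pote and Scarlett [KPS26b] recently determined the cost of using only one. With more clusters there is a new difficulty: a small cluster can hide inside a medium-sized one, which can in turn hide inside a large one. Does each additional cluster cost an additional round?

We show that the third cluster does and that no later one does. We also determine the cost of using fewer rounds. For example, let $n=k$ and $r\asymp\sqrt k$, with $\varepsilon$ constant. Up to logarithmic factors, the optimal budgets are as follows.

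| | One round | Two rounds | Three or more rounds |
|---|---|---|---|
| Two clusters [KPS26a, KPS26b] | $k^{5/4}$ | $k$ | $k$ |
| Any constant $d\ge3$ (this paper) | $k^{4/3}$ | $k^{13/12}$ | $k$ |

Section 6 shows that these gaps are the largest possible.

## 2 Preliminaries and Background

> **The $R$-Round Distribution Clustering Problem**
>
> **Input:** Parameters $n,k,d,r,\varepsilon$, and sample access to distributions $D_1,\dots,D_k$ on $[n]$, called *sources*. In each of $R$ rounds, the algorithm chooses how many samples to draw from each source and then sees them.
>
> **Promise:** At most $d$ distinct distributions occur. Each occurs at least $r$ times, and any two are at total variation distance at least $\varepsilon$.
>
> **Goal:** Output the partition into identical sources with probability at least $2/3$.

Let $T_R=T_R(n,k,d,r,\varepsilon)$ be the smallest worst-case total number of samples for this task. The case $R=\infty$ is full adaptivity. We may assume $dr\le k$. The symbols $\lesssim,\gtrsim,\asymp$ suppress absolute constants, and $\widetilde O,\widetilde\Theta$ suppress powers of $\log(nk)$. Throughout,
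$$A:=n^2/\varepsilon^4 .$$

**Two clusters.** We use the following result [KPS26a, Theorems 4(b) and 6(b)]. For $k\ge100$ and $r\le k/60$, any adaptive algorithm that recovers two unknown clusters of sizes $r$ and $k-r$ with probability $0.9$ has budget
$$T\gtrsim\Big(\frac{kn}{r\varepsilon^2}\Big)^{2/3}+\frac{k\sqrt n}{r\varepsilon^2}+\frac{k^{1/3}n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{kn}}{\varepsilon^2}+\frac k{\varepsilon^2}.\tag{1}$$

**Asymmetric LFHT.** In likelihood-free hypothesis testing (LFHT), we see $s_P$ and $s_Q$ samples from unknown $\varepsilon$-far references $P,Q$, and must identify a target $D\in\{P,Q\}$ from $s_D$ samples. For $s_P\ge s_Q\ge s_D\ge\varepsilon^{-2}$, Theorem 1 of [KPS26b] says that this is possible, up to logarithmic factors, exactly when
$$\min\{s_P,n\}\,s_Q\,s_D\gtrsim A.\tag{2}$$
This tradeoff explains our rates. We prove the variants of it that we need.

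### 2.1 Related Work

**Distribution testing and LFHT.** Symmetric LFHT was characterized in [GP24, GHP23], and closeness testing with unequal sample sizes in [BV15, DK16]. Our basic tests combine the flattening technique of [DK16] with standard quadratic statistics [CDVV14, GP24]. Our hard instances build on paired perturbations [P08] and on the heavy/light constructions of [GHP23, KPS26b].

**Clustering of distributions.** The closest works are [KPS26a] and [KPS26b]. The first treats adaptive clustering, including any constant number of clusters. The second treats one round with two clusters. Thuot et al. [TCGV24] use exemplars to cluster sub-Gaussian arms with unrestricted adaptivity, and their bounds contain an analogue of our $\sqrt{dkn}/\varepsilon^2$ term. Yavas et al. [YHTS25] study fixed instances as the error probability vanishes.

**Rounds of adaptivity.** Canonne and Gur [CG17] prove round hierarchies in property testing. Chakrabarty, Dudeja and Saulpic [CDS26] learn partitions from pairwise queries in constantly many rounds. In that model all comparisons have the same cost. Here the cost of a comparison depends on how heavily other sources have been sampled.

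## 3 Main Result

Define
$$B_1=\frac{k\,n^{2/3}}{r^{2/3}\varepsilon^{4/3}}+\frac{k\sqrt n}{\sqrt r\,\varepsilon^2}+\frac k{\varepsilon^2},$$
$$B_3=\frac{d^{1/3}k^{2/3}n^{2/3}}{r^{2/3}\varepsilon^{4/3}}+\frac{k\sqrt n}{r\varepsilon^2}+\frac{d^{2/3}k^{1/3}n^{2/3}}{\varepsilon^{4/3}}+\frac{\sqrt{dkn}}{\varepsilon^2}+\frac k{\varepsilon^2},$$
$$B_2=B_3+\frac{d^{1/3}k^{2/3}n^{2/3}}{r^{5/9}\varepsilon^{4/3}}+\frac{d^{1/4}k^{3/4}n^{5/8}}{r^{5/8}\varepsilon^{3/2}}+\frac{d^{2/7}k^{5/7}n^{4/7}}{r^{3/7}\varepsilon^{8/7}}+\frac{d^{1/6}k^{5/6}n^{1/2}}{r^{1/2}\varepsilon^{4/3}}.$$

**Theorem 1.** *Let $n\ge20$, $3\le d\le n$, $k\ge\max\{d,100\}\,r$ and $\varepsilon\in(0,1/32]$. Then*
$$T_1=\widetilde\Theta(B_1),\qquad T_2=\widetilde\Theta(B_2),\qquad T_R=\widetilde\Theta(B_3)\quad\text{for }3\le R\le\infty .$$
*The lower bounds lose only constant factors, and the algorithms run in time polynomial in $n$, $k$ and $1/\varepsilon$.*

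None of the four extra terms in $B_2$ is redundant. For constant $d$ and $\varepsilon$, they dominate in turn at $(\log_kn,\log_kr)=(2,\tfrac12)$, $(\tfrac75,\tfrac3{10})$, $(\tfrac65,\tfrac{11}{20})$ and $(1,\tfrac12)$.

The proofs use a simpler form of these bounds. For a total budget $T$, put
$$t=\frac Td,\qquad m=\frac{Tr}k,\qquad s=\frac Tk,\qquad h=\frac A{m^2},\qquad \Phi=\frac A{\min\{t,n\}} .$$
Here $t\ge m\ge s$. We can afford $t$ samples per cluster, $m$ per member of a random set that meets every cluster, and $s$ per source. Consider the conditions
$$s\ge\varepsilon^{-2},\qquad \min\{m,n\}\,ms\ge A;\tag{3}$$
$$s\ge\varepsilon^{-2},\qquad m^2\ge\Phi,\qquad ts\ge\Phi;\tag{4}$$
$$t^2ms\ge h^2\Phi,\qquad tms^2\ge h\Phi.\tag{5}$$
Solving for $T$ shows that, up to constant factors, $B_1$ is the least $T$ satisfying (3), $B_3$ is the least satisfying (4), and $B_2$ is the least satisfying both (4) and (5).

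The inequality $m^2\ge\Phi$ in (4) is equivalent to
$$h\le\min\{t,n\}.\tag{6}$$
When $r=1$, condition (4) implies (5), because $ms=m^2\ge\Phi$, $t\ge h$ and $s\ge1$.

### 3.1 Proof Ideas

In the first round, we can arrange that every cluster of size $\rho$ has a member sampled $s\rho$ times. A source sampled $m$ times can be tested for equality against any source sampled $h$ times. Hence the clusters larger than $h/s$ are easy. A smaller cluster may conceal another one, so all of its potential exemplars must be kept for the second round.

This leaves two obstacles. We may be unable to recognize the other members of such a cluster from $s$ samples. Also, no member of a concealed cluster receives the $t$ samples that make (2) efficient.

We overcome both by measuring the $\ell_2$ norm of a source after flattening. If the norm is small, equality tests already succeed. If it is large, the source is far in $\ell_2$ from every heavily sampled source. This exposes its whole cluster, unless that cluster is smaller than $h/s^2$. Finally, a concealed cluster is close in $\ell_2$ to the cluster concealing it, so samples from the latter can flatten it.

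The two thresholds $h/s$ and $h/s^2$ produce the two inequalities in (5). The lower bound places a medium cluster $P$ at either threshold. The heavy elements of $P$ hide a small cluster $Q$. They are also placed at random, so a lightly sampled copy of $P$ looks like a member of a large uniform cluster.

## 4 Upper Bound

Let $\ell=\lceil C\log(nk)\rceil$ for a large constant $C$, and write $x\succeq y$ for $x\gtrsim y/\ell^2$.

Giving a source *budget* $a\ge1$ means drawing $\widetilde O(a)$ samples from it. Each step of an algorithm uses fresh batches of these samples, as does each role and each repetition within a test. Different tests in the same step share batches.

There are $O(k^3)$ tests and other random events below, each failing with probability at most $(nk)^{-10}$. We assume that they all succeed. If one fails and the algorithm is about to exceed its stated total, it stops.

### 4.1 Flattening and Basic Tests

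Given a multiset $F$ of elements of $[n]$, flattening [DK16] splits each $x$ into $1+F(x)$ equally likely copies, where $F(x)$ is the multiplicity of $x$. Samples can be transformed accordingly. The norms of a vector $u$ after flattening are
$$\|u\|_F^2=\sum_x\frac{u(x)^2}{1+F(x)},\qquad\|u\|_{F,\infty}=\max_x\frac{|u(x)|}{1+F(x)} .$$
Both decrease as $F$ grows.

A *sketch of size $a$* of $P$ is a multiset of $\lceil\ell\min\{a,n\}\rceil$ samples from $P$. If $F$ contains such a sketch, then (see Appendix A)
$$\|P\|_F^2\le\|P\|_{F,\infty}\le1/\min\{a,n\}.\tag{7}$$
We only use unions of at most five sketches, so the flattened domain has at most $6\ell n$ elements. By Cauchy–Schwarz,
$$d_{\rm TV}(P,Q)\ge\varepsilon\quad\Longrightarrow\quad\|P-Q\|_F^2\ge\delta:=\frac{\varepsilon^2}{2\ell n}.\tag{8}$$
Note that $\delta^2=1/(4\ell^2A)$.

**Lemma 2.** *Fix such a union $F$. Let $\Delta=\|P-Q\|_F$ and $\beta\ge\min\{\|P\|_F^2,\|Q\|_F^2\}$.*

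*(a) Budget $\sqrt n$ on $P$ yields a number in $[\|P\|_F^2,\,2\|P\|_F^2]$.*

*(b) Budget $a$ on $P$ and $Q$ distinguishes $P=Q$ from $\Delta^2\ge\gamma$, provided $a^2\gamma^2\succeq\beta$ and $a^2\gamma\succeq1$.*

*(c) Suppose $F$ contains sketches of $P$ and $Q$ of size at least $a$. Budget $a$ on $P$ and $Q$ and budget $b\le a$ on $D\in\{P,Q\}$ identify $D$, provided $ab\Delta^4\succeq\beta$ and $b\min\{a,n\}\Delta^2\succeq1$.*

*The tests need not know $\beta$ or $\Delta$.*

The proof is a standard variance calculation, given in Appendix A. We deduce a version of (2) in which the flattening samples may come from any source.

**Lemma 3.** *Let $P,Q$ be equal or $\varepsilon$-far. Suppose we are given a union $G$ of at most three sketches with $\|P\|_G^2\le\beta$, where $\beta\ge1/n$. Let $a\ge b\ge\varepsilon^{-2}$ and $ab\gtrsim A\beta$. Then budget $a$ on $P$ and $Q$ decides whether $P=Q$. If $P\ne Q$, a further budget $b$ on $D\in\{P,Q\}$ identifies $D$.*

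*Proof.* Add sketches of $P$ and $Q$ of size $a$ to $G$. We have $ab\delta^2\succeq\beta$. Also $ab\gtrsim n/\varepsilon^4$ and $bn\ge n/\varepsilon^2$, so $b\min\{a,n\}\delta\succeq1$. By (8) and $a\ge b$, Lemma 2(b) applies with $\gamma=\delta$, and Lemma 2(c) applies when $P\neq Q$. ∎

To classify a source among several exemplars, we use a *tournament*, as in [KPS26a, KPS26b]: run LFHT on every pair of exemplars and return the one that wins all its comparisons. Only the comparisons involving the correct exemplar need to succeed.

### 4.2 The Two-Round Algorithm

Assume (4) and (5).

**Round 1.** Relabel the sources by a uniformly random permutation, and give source $i$ budget $a_i=\ell T/i\ge s$. The total is $\widetilde O(T)$. Call $i$ a *candidate* if $a_i\ge m$ and a *pivot* if $a_i\ge h$. Source 1 is both. Take a sketch $F_i$ of size $a_i$ from each source, and process the samples in three steps.

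1. **Levels.** For each candidate $v$ and all sources $u,u'$, estimate $\|D_v\|^2_{F_u\cup F_{u'}}$ by Lemma 2(a). Let $\beta_v$ be the smallest estimate and $G_v$ the union attaining it. The *level* of $v$ is $\lambda_v=\max\{1,h\beta_v/8\}$.

2. **Representatives.** For each ordered pair of candidates $(v,w)$, run Lemma 2(b) with $F=G_v$, $a=m$ and $\gamma=\lambda_v\delta$. Then scan the candidates in order. If the test of $v$ against an existing representative $w$ answered "equal", set $w(v)=w$. Otherwise make $v$ a *representative* and set $w(v)=v$.

3. **Scores.** For a pivot $u$ and a candidate $z$, consider the test of Lemma 2(c) with references $D_u,D_z$ and parameters $F=F_u\cup F_z$, $a=\min\{a_u,a_z\}$, $b=s$. Given the sketches, let $p_{uz}(i)$ be the probability that it chooses the second reference when its target is $D_i$. This is defined even if $D_i$ equals neither reference. Using $O(\ell)$ repetitions, compute an estimate $\hat\sigma(i)$ within $0.1$ of
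$$\sigma(i)=\min_{\text{pivots }u}\ \max_{\text{candidates }z}\ |p_{uz}(i)-p_{uz}(u)| .$$

A source $i$ is *flagged* if $\hat\sigma(i)>0.2$. A candidate $v$ is *unresolved* if $\lambda_v>1$ and $v$ is not a representative. An unresolved $v$ is *visible* if $\hat\sigma(v)>0.5$, and *hidden* otherwise. The *exemplars* are the representatives and the unresolved candidates.

**Round 2.** Give budget $s$ to every source and budget $ts/h\ge s$ to every flagged source. Give each exemplar $v$ the budget $a'_v$ in the table below. The column $b_v$ is the target budget that accompanies $a'_v$ in Lemma 3.

| Exemplar $v$ | $a'_v$ | $b_v$ |
|---|---|---|
| Representative | $t$ | $s$ |
| Visible | $\lambda_v\,tm/h$ | $ts/h$ |
| Hidden | $\lambda_v\,tms/h$ | $s$ |

Test all pairs of exemplars for equality, and keep one from each class. Classify every source by a tournament among the kept exemplars, omitting the visible ones if the source is not flagged. The parameters of these tests are specified below.

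### 4.3 Cost and Correctness

Call the earliest member of a cluster $\mathcal C$ its *leader*. Except with probability $e^{1-\ell}$, the leader's position is at most $\ell k/|\mathcal C|$. Its budget is then at least $s|\mathcal C|\ge m$, so it is a candidate. The candidates occupy the positions up to $\ell k/r$. By a Chernoff bound, $\mathcal C$ contains at most $2\ell|\mathcal C|/r$ of them.

Step 1 is valid because $m^2\ge\Phi\ge n$. It gives $\|D_v\|_{G_v}^2\le8\lambda_v/h$, and also
$$\lambda_v>1\quad\Longrightarrow\quad\|D_v\|_{F_u\cup F_{u'}}^2\ge4\lambda_v/h\quad\text{for all }u,u'.\tag{9}$$

Step 2 is valid because $m^2(\lambda_v\delta)^2=\lambda_v^2/(4\ell^2h)\succeq8\lambda_v/h$ and $m^2\delta\succeq1$. Hence the representatives lie in distinct clusters, and
$$\|D_v-D_{w(v)}\|_{G_v}^2<\lambda_v\delta.\tag{10}$$
If $\lambda_v=1$, then (8) and (10) force $D_{w(v)}=D_v$. If $\lambda_v>1$, then $v$ is itself an exemplar. Applying this to the leaders shows that every cluster contains an exemplar.

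The next lemma shows that the sources needing many samples lie in small clusters.

**Lemma 4.** *Let $\mathcal C$ be a cluster.*

*(i) If $\mathcal C$ contains a flagged source, then $|\mathcal C|\le h/s$.*

*(ii) If $v\in\mathcal C$ is unresolved, then $\lambda_v|\mathcal C|\le h/s$.*

*(iii) If $v\in\mathcal C$ is hidden, then $\lambda_v|\mathcal C|\le h/s^2$.*

*(iv) If $v\in\mathcal C$ is visible, then every member of $\mathcal C$ is flagged.*

*Proof.* The score $\sigma(i)$ depends only on $D_i$. A visible $v$ has $\sigma(v)>0.4$, which gives (iv). If $|\mathcal C|\ge h/s$, its leader is a pivot, so its members have score zero. This gives (i).

For (ii), let $z$ be the leader of $\mathcal C$. By (7) and (9), $4\lambda_v/h\le1/\min\{a_z,n\}$. Since $h\le n$, it follows that
$$s|\mathcal C|\le a_z\le h/(4\lambda_v).$$

For (iii), suppose that $v$ is unresolved and $\lambda_v|\mathcal C|>h/s^2$. Fix any pivot $u$ and let $F=F_u\cup F_z$. By (7), $\|D_u\|_F^2\le1/h$. By (9), $\|D_z\|_F^2\ge4\lambda_v/h$. The triangle inequality gives
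$$\Delta^2:=\|D_u-D_z\|_F^2\ge\lambda_v/h.$$
Since $a_z<h\le\min\{a_u,n\}$, Step 3 uses $a=a_z<n$ and $b=s$. Therefore
$$b\min\{a,n\}\Delta^2\ge s^2|\mathcal C|\lambda_v/h\ge1,\qquad ab\Delta^4\ge\Delta^2\ge\|D_u\|_F^2 .$$
Lemma 2(c) applies, so $p_{uz}(v)\ge0.9$ and $p_{uz}(u)\le0.1$. As $u$ was arbitrary, $\sigma(v)\ge0.8$, and $v$ is visible. ∎

**Cost.** The basic budgets in Round 2 sum to $ks=T$. Within a cluster, the representative costs $t$, and the flagged sources cost at most $t$ by (i). By (ii), (iii) and $m=sr$, each unresolved candidate in $\mathcal C$ costs at most $tr/|\mathcal C|$, so together they cost at most $2\ell t$. Summing over at most $d$ clusters gives $\widetilde O(T)$.

**Correctness.** Take a new sketch $F'_w$ of size $t$ from every representative $w$. By (7) and (4),
$$\|D_w\|_{F'_w}^2\le\Phi/A,\qquad a'_wb_w=ts\ge\Phi.$$
For an unresolved $v$, use $G=G_v\cup F'_{w(v)}$. By (7), (10) and $\delta\le1/n$,
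$$\|D_v\|_G^2\le2\|D_{w(v)}\|_G^2+2\|D_v-D_{w(v)}\|_G^2\le\frac{4\lambda_v}{\min\{t,n\}}=\frac{4\lambda_v\Phi}A .$$
Moreover $a'_vb_v\ge\lambda_v\Phi$. For visible $v$ this is the first inequality in (5), and for hidden $v$ it is the second. In all three cases, (4) and (6) give $a'_v\ge b_v\ge\varepsilon^{-2}$. Thus every exemplar $v$ satisfies the hypotheses of Lemma 3 with $P=D_v$ and $(a,b)=(a'_v,b_v)$.

For a pair of exemplars, apply Lemma 3 with the parameters of the one whose budget $a'_v$ is smaller. This decides equality, so exactly one exemplar is kept from each cluster. It also solves LFHT for any target with budget at least $b_v$. Flagged sources always have this budget. Unflagged sources have it whenever neither exemplar is visible, and by (iv) their own cluster's exemplar is not visible. Every tournament is therefore correct, which proves $T_2=\widetilde O(B_2)$.

### 4.4 One Round and Three Rounds

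Let $S$ be a random set of $k'=\min\{k,\lceil\ell k/r\rceil\}$ sources. It meets every cluster except with probability $ke^{-\ell}$.

**One round.** Assume (3). Give budget $m$ to each member of $S$ and budget $s$ to every source. A sketch of size $m$ lets us apply Lemma 3 with $\beta=1/\min\{m,n\}$ and $(a,b)=(m,s)$. Cluster $S$ by equality tests, and classify every source by a tournament. This proves $T_1=\widetilde O(B_1)$.

**Three rounds.** Assume (4). Run the two-round algorithm on $S$, with minimum cluster size $1$ and total budget $k'm\le2\ell T$. Its parameters satisfy $s'=m'=m$ and $t'\ge t$, so (4) holds for this instance. Condition (5) follows because the minimum cluster size is $1$.

We now have one exemplar per cluster. In the third round, give budget $t$ to each exemplar and budget $s$ to every source. Lemma 3 applies with $\beta=1/\min\{t,n\}$ and $(a,b)=(t,s)$, so tournaments recover the partition. This proves $T_3=\widetilde O(B_3)$.

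## 5 Lower Bound

**Overview.** We first take $d=3$, $n\ge10$, $k\ge100r$ and $\varepsilon\le1/16$. Section 5.3 passes to general $d$.

Running constantly many copies of an algorithm in parallel raises its success probability to $0.99$ without adding rounds, so we assume this probability. By (1), its budget satisfies $T\gtrsim B_3$, which settles $R\ge3$. After enlarging $T$ by a constant factor, we may assume (4). We may also assume that $n$ exceeds a large constant, since otherwise $B_1,B_2\lesssim k/\varepsilon^2$. It remains to prove, up to constants, (3) for one round and (5) for two.

**Construction.** Let $N=\lfloor n/2\rfloor$. View part of $[n]$ as $[N]\times\{\pm1\}$, so that a sample consists of a *location* and a *sign*. Let $U$ be uniform on this set. Fix parameters
$$C_0\le h_1\le h_2\le N/100,\qquad C_0=20000.$$

For $i=1,2$, place $M_i\sim\mathrm{Poi}(h_i)$ *atoms* of weight $1/h_i$ at independent uniform locations. Let $\omega(x)$ be $1/N$ plus the total weight of the atoms at $x$, and let $W=\sum_x\omega(x)\ge1$. Call $x$ *light* if it has no atom. With independent uniform signs $\eta_x$ and $\theta=8\varepsilon$, define
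$$P(x,y)=\frac{\omega(x)}{2W},\qquad Q(x,y)=P(x,y)\big(1+\theta\eta_xy\,\mathbf 1\{x\text{ is light}\}\big).$$

For $X\in\{P,Q,U\}$, let $\mathbb L_X$ be the joint law of $s_P$ samples from $P$, $s_Q$ from $Q$ and $s_D$ from $X$, averaged over the construction. Sample sizes are rounded down. The next three lemmas are proved in Appendix B.

**Lemma 5.** *With probability at least $0.99$, the distributions $U,P,Q$ are pairwise $\varepsilon$-far.*

**Lemma 6.** *For an absolute constant $C_1$,*
$$d_{\rm TV}(\mathbb L_P,\mathbb L_Q)\le0.001+C_1\sqrt{g\,s_D(s_Q+s_D)/A}.$$
*This holds for $g=n$, and also for each $g\in\{h_1,h_2\}$ with $g\ge\max\{s_P,s_Q,s_D\}$.*

**Lemma 7.** *If $s_Q=0$, then $d_{\rm TV}(\mathbb L_P,\mathbb L_U)\le s_D(s_P+s_D)/h_1$.*

Lemma 6 is the lower bound of [KPS26b], made to hold at two scales for the same random pair $(P,Q)$. We use $h_1$ for the first round and $h_2$ for both rounds together. Lemma 7 is what allows $P$ to hide among copies of $U$.

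**Planting.** Fix an integer $\rho$ with $2r<\rho\le k/2$. Choose uniformly a set $\mathcal I\subset[k]$ of size $\rho$, a subset $\mathcal J\subset\mathcal I$ of size $r$, and an index $j\in\mathcal I\setminus\mathcal J$. The instance $\mathsf I(X,Y)$ places $X$ on $\mathcal J$, $Y$ at $j$, $P$ on the rest of $\mathcal I$, and $U$ outside $\mathcal I$.

On the event of Lemma 5, the instances $\mathsf I(Q,P)$ and $\mathsf I(Q,Q)$ satisfy the promise and have different partitions. The following reduction is modeled on those in [KPS26a, KPS26b].

**Lemma 8.** *Suppose that on $\mathsf I(Q,P)$, with probability at least $1/2$, the algorithm draws at most $s_Q$ samples from $\mathcal J$, at most $s_D$ from $j$, and at most $s_P$ from the rest of $\mathcal I$. Then $g\,s_D(s_Q+s_D)\gtrsim A$ for every $g$ allowed in Lemma 6.*

*Proof.* Given data from $\mathbb L_X$ with $X\in\{P,Q\}$, simulate the algorithm on $\mathsf I(Q,X)$, generating the samples from $U$ directly. Accept if it stays within the three limits and returns the partition of $\mathsf I(Q,P)$.

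The instance is invalid or the algorithm errs with probability at most $0.02$. So we accept with probability at least $0.48$ when $X=P$, and at most $0.02$ when $X=Q$. Hence $d_{\rm TV}(\mathbb L_P,\mathbb L_Q)\ge0.46$, and Lemma 6 gives the claim. ∎

### 5.1 Proof for One Round

Take $\rho=2r+1$. The allocation is independent of $(\mathcal I,\mathcal J,j)$. By Markov's inequality, Lemma 8 applies with $s_P=s_Q=10m$ and $s_D=10s$.

If $10m\le N/100$, take $g=h_1=h_2=\max\{C_0,10m\}$. Otherwise take $g=n$ and $h_1=h_2=C_0$. In both cases $g\lesssim\min\{m,n\}$, so $\min\{m,n\}\,ms\gtrsim A$. This proves $T_1\gtrsim B_1$.

### 5.2 Proof for Two Rounds

Let $c>0$ be a sufficiently small constant. For $\alpha\in\{1,2\}$, set
$$h_1=ch,\qquad h_2=\min\{T,N/100\},\qquad\rho=\lfloor ch_1/s^\alpha\rfloor .$$
The choice $\alpha=1$ will give the first inequality in (5), and $\alpha=2$ the second.

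Suppose first that $\rho\le2r$. For $\alpha=1$, this gives $h\lesssim m\le t$, so $t^2ms\gtrsim h^2ts\ge h^2\Phi$. For $\alpha=2$, it gives $h\lesssim ms$, so $tms^2\gtrsim hts\ge h\Phi$.

We may therefore assume $\rho>2r$. Then $h_1\ge1/c\ge C_0$. By (6), also $h_1\le h_2$ and $\rho\le c^2T/s\le k/2$. The parameters are thus admissible.

**The first round does not locate the planted sources.** Let the *record* consist of $(\mathcal I,\mathcal J,j)$, the algorithm's coins, and its first-round samples. Because there are only two rounds, the record determines the entire allocation.

With probability at least $0.97$ over the coins and $(\mathcal I,\mathcal J,j)$, the first round draws at most $100s\rho$ samples from $\mathcal I$, at most $100m$ from $\mathcal J$, and at most $100s$ from $j$. This event does not depend on the distributions.

On this event, apply Lemma 6 with $(s_P,s_Q,s_D)=(100s\rho,0,100m)$ and $g=h_1=cA/m^2$. The choice of $g$ is allowed because $m\le s\rho\le ch_1$. The laws of the record under $\mathsf I(Q,P)$ and $\mathsf I(P,P)$ are therefore at distance at most
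$$0.03+0.001+100C_1\sqrt c\le0.04.\tag{11}$$

If $\alpha=2$, also apply Lemma 7 with sizes $(100s\rho,0,100s)$. The laws of the record under $\mathsf I(P,P)$ and $\mathsf I(P,U)$ are at distance at most
$$0.03+2\cdot10^4s^2\rho/h_1\le0.03+2\cdot10^4c\le0.04.\tag{12}$$

**The planted sources receive few samples.** Under $\mathsf I(P,P)$, the allocation is independent of $(\mathcal J,j)$ given $\mathcal I$. Over both rounds, $\mathcal J$ and $j$ therefore receive at most $Tr/\rho$ and $T/\rho$ samples in expectation, respectively.

The instance $\mathsf I(P,U)$ depends on the planting only through $\mathcal I\setminus\{j\}$. Given this set, $j$ is uniform among at least $k/2$ sources. So in this instance $j$ receives at most $2s$ samples in expectation.

Set
$$s_P=T,\qquad s_Q=\frac{10Tr}\rho,\qquad s_D=\begin{cases}10T/\rho,&\alpha=1,\\20s,&\alpha=2.\end{cases}$$
By Markov's inequality, (11) and (12), these limits hold under $\mathsf I(Q,P)$ with probability at least $1-0.14-0.18>1/2$.

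**Applying the LFHT bound.** Use Lemma 8 with each limit capped at $T$. Take $g=h_2=T$ if $T\le N/100$, and $g=n$ otherwise. Since $t=T/3$, both cases give $g\lesssim\min\{t,n\}$. As $s_D\le s_Q$, we obtain $s_Qs_D\gtrsim\Phi$. Substituting $\rho\asymp h/s^\alpha$ yields
$$\frac{t^2ms}{h^2}\gtrsim\Phi\quad(\alpha=1),\qquad\frac{tms^2}h\gtrsim\Phi\quad(\alpha=2).$$
This proves $T_2\gtrsim B_2$.

### 5.3 More Than Three Clusters

Under the assumptions of Theorem 1, let $q=\min\{\lfloor d/3\rfloor,\lfloor k/(100r)\rfloor\}$, so that $q\asymp d$. Put $k'=\lfloor k/q\rfloor\ge100r$ and $n'=n-q\ge2n/3$. We claim that, for every $R$,
$$T_R(n,k,d,r,\varepsilon)\gtrsim q\,T_R(n',k',3,r,2\varepsilon).\tag{13}$$

Fix a finitely supported prior on instances of the smaller problem, and draw $q$ independent instances from it. In the $i$th instance, replace each distribution by its equal mixture with the point mass at $n'+i$. Fill the remaining $k-qk'$ positions with copies of one source from the first instance, and charge their samples to that instance. The result is a valid instance of the larger problem.

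Now take an algorithm for the larger problem with budget $T$ and error at most $0.01$. Given one small instance drawn from the prior, place it in a uniformly random one of the $q$ slots and simulate the others. The slot is independent of the combined instance, so it is charged at most $T/q$ samples in expectation. Stopping before this charge exceeds $10T/q$ gives an $R$-round algorithm with average error at most $0.11$.

This holds for every finitely supported prior, and there are finitely many deterministic algorithms with a given budget. The minimax theorem therefore gives a randomized algorithm with worst-case error at most $0.11$, proving (13).

Every term of $B_1$, $B_2$ and $B_3$ is homogeneous of degree one in $(k,d)$. Hence (13) and the three-cluster bounds complete the proof of Theorem 1. ∎

## 6 Application: Worst-Case Adaptivity Gaps

**Corollary 9.** *Under the assumptions of Theorem 1,*
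$$\frac{T_1}{T_\infty}=\widetilde O\big((k/d)^{1/3}\big),\qquad\frac{T_2}{T_\infty}=\widetilde O\big((k/d)^{1/12}\big),\qquad\frac{T_3}{T_\infty}=\widetilde O(1).$$
*The first two bounds are attained simultaneously, up to logarithmic factors, when $d$ and $\varepsilon$ are constant, $n=k$ and $r\asymp\sqrt k$. If $r=1$, then $T_2/T_\infty=\widetilde O(1)$.*

*Proof.* Let $T$ satisfy (4), and put $\kappa=k/d=t/s$. Then
$$m^2s=\frac{m^2t}\kappa\ge\frac A\kappa,\qquad ms=\frac{m\sqrt{ts}}{\sqrt\kappa}\ge\frac\Phi{\sqrt\kappa}\ge\frac A{n\sqrt\kappa}.$$
Hence $\kappa^{1/3}T$ satisfies (3).

Since $t\ge h$ and $s\ge1$, the bound on $ms$ also shows that each inequality in (5) fails by a factor of at most $\sqrt\kappa$. Multiplying $T$ by $z\ge1$ improves them by factors of at least $z^8$ and $z^6$, respectively. So $z=\kappa^{1/12}$ suffices.

The case $r=1$ was noted after (6). For the stated example, $B_1\asymp k^{4/3}$, $B_2\asymp k^{13/12}$ and $B_3\asymp k$. ∎

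## 7 Conclusion

We determined the tradeoff between rounds and samples for clustering distributions into three or more groups, up to logarithmic factors. Three clusters already force three rounds, even if one of the three distributions is known, and three rounds suffice for any number of clusters. Our algorithms are given $d$, $r$ and $\varepsilon$. We leave open the tradeoff when these must be learned from the data, as well as the exact logarithmic factors for a bounded number of rounds.

## AI Disclosure

The results, proofs and text of this paper were produced by an AI model (Claude).

## A Proofs for the Upper Bound

**Proof of (7).** Let $a'=\min\{a,n\}$. Elements with $P(x)\le1/a'$ already satisfy the $\ell_\infty$ bound. Any other element has expected multiplicity at least $\ell a'P(x)\ge\ell$. By a Chernoff bound, its multiplicity is at least $a'P(x)$ except with probability $e^{-\ell/8}$. A union bound over $x$ gives the second inequality in (7). The first follows from $\sum_xP(x)=1$. ∎

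**Proof of Lemma 2.** All vectors and norms below refer to the flattened domain. Let $\hat P,\hat P',\hat Q,\hat Q'$ be independent histograms of $\mathrm{Poi}(a)$ samples, divided by $a$. Define $\hat D$ similarly with $b$. Their coordinates are independent, and $\hat P(x)$ has mean $P(x)$ and variance $P(x)/a$.

If $X,Y$ are independent vectors with independent coordinates, then
$$\operatorname{Var}\langle X,Y\rangle=\sum_x\Big[(\mathbb EX_x)^2\operatorname{Var}Y_x+(\mathbb EY_x)^2\operatorname{Var}X_x+\operatorname{Var}X_x\operatorname{Var}Y_x\Big].$$
As in [KPS26b], we control both references through the flatter one, using $\|P+Q\|_2\le2\sqrt\beta+\Delta$.

(a) The statistic $\langle\hat P,\hat P'\rangle$ has mean $\|P\|_2^2$ and variance at most $2\|P\|_2^3/a+\|P\|_2^2/a^2$. Here $a=\sqrt n$ and $\|P\|_2^2\ge1/(6\ell n)$. Output $4/3$ times the statistic.

(b) The statistic $\langle\hat Q-\hat P,\hat Q'-\hat P'\rangle$ has mean $\Delta^2$. Since $\|P+Q\|_\infty\le\|P+Q\|_2$, its variance is
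$$\lesssim\frac{(\sqrt\beta+\Delta)\Delta^2}a+\frac{\beta+\Delta^2}{a^2}.$$
Answer "equal" if it is below $\gamma/2$.

(c) The statistic $\langle\hat Q-\hat P,\ \hat D-(\hat P'+\hat Q')/2\rangle$ has mean $\Delta^2/2$ if $D=Q$ and $-\Delta^2/2$ if $D=P$. By (7) and $b\le a$, its variance is
$$\lesssim\frac{\Delta^2}{b\min\{a,n\}}+\frac{\beta+\Delta^2}{ab}.$$
Answer according to its sign.

Now multiply the histogram sizes by a large constant times $\ell^2$, which divides each variance bound by at least that factor. Under the stated hypotheses, the variances become arbitrarily small constant multiples of $\|P\|_2^4$, $\max\{\gamma,\Delta^2\}^2$ and $\Delta^4$, respectively. Chebyshev's inequality gives error at most $0.1$. Capping each Poisson size at $100$ times its mean adds at most $0.05$. The median of $O(\ell)$ repetitions has error at most $(nk)^{-10}$. ∎

## B Proofs for the Lower Bound

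**Proof of Lemma 5.** By Chebyshev's inequality, $M_i\in[0.9h_i,1.1h_i]$ for both $i$, except with probability $200/C_0=0.01$. Then $W=1+M_1/h_1+M_2/h_2\in[2.8,3.2]$, and at least $0.97N$ locations are light.

The light locations have mass at least $0.97$ under $U$, and mass in $[1/4,1/2]$ under both $P$ and $Q$. Thus $U$ is $\varepsilon$-far from both. Finally, $d_{\rm TV}(P,Q)$ equals $\theta/2$ times the light mass of $P$, which is at least $\theta/8=\varepsilon$. ∎

**Proof of Lemma 6.** Replace each sample size $s_X$ by an independent $\mathrm{Poi}(20Ws_X)$ variable. Since $W\ge1$, each falls below $s_X$ with probability at most $e^{-9}$. Otherwise, discarding the surplus recovers the original experiment. It therefore suffices to bound the Poissonized distance, at an additive cost of $6e^{-9}<0.001$.

The data at different locations are now independent and identically distributed. Fix a location $x$. Given the atoms, its three sample counts $\nu_P,\nu_Q,\nu_D$ are independent Poisson variables with means $20s_P\omega(x)$, $20s_Q\omega(x)$ and $20s_D\omega(x)$. The two hypotheses differ only in the signs of the target samples. Under $\mathbb L_P$, these signs are fair and independent of everything else.

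Under $\mathbb L_Q$, reveal the counts and the $Q$-signs, and then reveal the target signs one at a time. The $P$-signs are fair and independent, so we ignore them. Before a given target sign, let $\pi$ be the conditional probability that $x$ is light. Let $\xi$ be the conditional mean of $\eta_x$ given also that $x$ is light. The next sign has mean $\theta\pi\xi$, so its KL divergence from a fair sign is at most $\theta^2\pi^2\xi^2$.

*Bounding $\xi$.* If $i$ signs have been seen and their sum is $\Sigma$, then $\xi=\tanh(\Sigma\operatorname{artanh}\theta)$. Subadditivity of $\tanh$ on $[0,\infty)$ gives $|\xi|\le\theta|\Sigma|$. Hence
$$\mathbb E[\xi^2\mid x\text{ light},\text{ counts}]\le\min\{1,\ i\theta^2+i^2\theta^4\}\le2i\theta^2 .$$

*Bounding $\pi$.* We claim that $\pi\lesssim g/n$ whenever $\xi\ne0$. This is trivial for $g=n$. Otherwise, compare the event that $x$ is light with the event that $x$ has exactly one atom, from the family with parameter $g$. Write $\nu=\nu_P+\nu_Q+\nu_D$. Then:

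- The prior odds are $N/g$.
- The likelihood ratio of the counts is $e^{20(s_P+s_Q+s_D)/g}(1+N/g)^{-\nu}\le e^{60}(g/N)^\nu$.
- The likelihood ratio of the revealed signs is at most $2^\nu$.

If $\xi\ne0$, some sign precedes the current one, so $\nu\ge2$. Since $2g\le N$,
$$\pi\le e^{60}\,\frac Ng\Big(\frac{2g}N\Big)^2\lesssim\frac gn .$$

*Summing.* The claim gives
$$\mathbb E[\pi^2\xi^2]\lesssim\frac gn\,\mathbb E[\pi\xi^2]=\frac gn\,\mathbb E\big[\mathbf 1\{x\text{ light}\}\,\xi^2\big].$$
The values of $i$ over all target signs sum to $\nu_Q\nu_D+\binom{\nu_D}2$. At a light location, this has mean $O(s_D(s_Q+s_D)/N^2)$. The chain rule, summed over the $N$ locations, yields
$$\mathrm{KL}(\mathbb L_Q\|\mathbb L_P)\lesssim N\cdot\theta^4\cdot\frac gn\cdot\frac{s_D(s_Q+s_D)}{N^2}\asymp\frac{g\,s_D(s_Q+s_D)}A$$
for the Poissonized laws. Pinsker's inequality completes the proof. ∎

**Proof of Lemma 7.** Condition on $M_1$ and $M_2$, but not on the atoms' locations. To sample from $P$, choose a fresh uniform location with probability $1/W$. Otherwise, choose an atom in proportion to its weight and use its location. Then attach a fair sign. Any given atom is chosen with probability at most $1/h_1$.

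Generate the $s_P$ reference samples and then the $s_D$ target samples in this way. Whenever a target sample chooses an atom that was chosen earlier, replace that sample's location by a fresh uniform one. An atom chosen for the first time also has a fresh uniform location. The modified target samples are therefore independent draws from $U$, independent of the reference samples.

Each target sample is modified with probability at most $(s_P+s_D)/h_1$. A union bound gives a coupling of $\mathbb L_P$ and $\mathbb L_U$ that fails with probability at most $s_D(s_P+s_D)/h_1$. ∎
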